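# A First-Moment Proof of the Detection Error Exponent for Acyclic Random Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short proof is given of the formula of Anandkumar, Tong and Willsky for the Neyman-Pearson error exponent between two Markov random fields on randomly placed sensors. The dependency graphs are stabilizing forests. The edge functionals depend on edge length, or more generally are local, and have a bounded moment of some order above one at a typical node. As in the original result, the normalized log-likelihood ratio is assumed to be uniformly integrable and to converge in probability to a constant. The exponent is reduced to an expectation at a single node, and an edge count in forests justifies passing to the Poisson limit. No law of large numbers for graph functionals is used.**

***Index Terms*—Error exponent, Markov random field, stabilizing graphs, uniform integrability.**

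## I. Introduction

For independent measurements, the miss probability of the best test at a fixed false-alarm level decays at a rate equal to the Kullback-Leibler (KL) divergence of one measurement. Spatial dependence changes this rate. Anandkumar, Tong and Willsky [1, Thm. 1] computed the change for Markov random fields (MRFs) on stabilizing acyclic graphs over random sensor locations, under moment and convergence assumptions. The correction is an expected sum over the edges at one point of a Poisson process.

Their answer involves only one node and its surroundings. In this paper, we give a proof with the same property.

### A. Related Work and Contributions

The Gaussian nearest-neighbor model with an independent null hypothesis was treated in [2]. The general proof in [1] has three stages. It identifies the exponent through the information-spectrum formula of [3], rewrites it as the limit in probability of a sum over edges, and evaluates that limit by the law of large numbers (LLN) of Penrose and Yukich [4, Thm. 2.1].

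Most of the work lies in the LLN. Its proofs [4], [5] couple the sample to an inhomogeneous Poisson process and then to homogeneous ones. They go on to show that the surroundings of two nodes are asymptotically independent, and deduce concentration by a second-moment argument.

We observe that the assumptions of [1] already supply concentration, so that only a mean has to be found. This removes the two-node coupling and the second-moment argument. The Poisson limit of the binomial distribution then replaces the inhomogeneous Poisson process. What remains is uniform integrability at one node, which we obtain by counting edges in a forest.

The count also bridges a mismatch. The moment condition of [1] bounds a sum of powers, whereas [4] needs a power of the sum. These are equivalent for bounded degrees, but our argument needs no degree bound.

The reduction to a divergence rate is from [1], and the testing bound is the usual proof of Stein's lemma [6]. Passing to a Poisson process seen from a typical node is the objective method of Aldous and Steele [7]. The use of Lebesgue points, the notion of convergence of configurations and the substance of Lemma 2 come from [4], [5]. Benjamini, Lyons and Schramm [8, Thm. 3.1] showed that uniformly integrable degrees imply local tightness, and Lemma 3 gives an elementary converse for forests. All three lemmas are proved here from textbook facts.

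The statement in [1] needs care in two places: the reading of its moment condition, and its product-density expression for one edge functional. Section IV-C shows by counterexamples why we read them as we do.

## II. System Model

### A. Sensor locations

Fix $\lambda>0$ and a probability density $\tau$ on $Q_1=[-\frac12,\frac12]^2$, extended by zero to $\mathbb R^2$. Let $X_1,X_2,\dots$ be i.i.d. with density $\tau$, and put
$$V_i=\sqrt{n/\lambda}\,X_i,\qquad \mathbf V_n=\{V_1,\dots,V_n\}.$$
The locations have this law under both hypotheses. Write $\mathcal P_a$ for the homogeneous Poisson process of intensity $a$. With $X\sim\tau$, let
$$\Pi:=\mathcal P_{\lambda\tau(X)}\cup\{\mathbf 0\}.$$

### B. Dependency graphs

A *configuration* is a locally finite subset of $\mathbb R^2$. For finite configurations $\omega_k$, we write $\omega_k\to\omega$ if, on each bounded disc, $\omega_k$ coincides with $\omega$ for all large $k$.

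The graphs $\mathcal G_0,\mathcal G_1$ are measurable, translation-invariant rules that place undirected edges on a configuration. A point $v\in\omega$ is *stable* if there is a disc about $v$ with the following property: for $m=0,1$ and every finite $\omega'$ coinciding with $\omega$ on the disc, $\mathcal G_m(\omega')$ and $\mathcal G_m(\omega)$ have the same edges at $v$. A stable point therefore has finite degree. As in [4], the graphs are *stabilizing* if $\mathbf 0$ is almost surely stable in $\mathcal P_a\cup\{\mathbf 0\}$ for every $a>0$. All probability spaces are taken to be complete.

The edges of $\mathcal G:=\mathcal G_0\cup\mathcal G_1$ fall into three classes,
$$E_1=\mathcal G_1\setminus\mathcal G_0,\qquad E_2=\mathcal G_0\cap\mathcal G_1,\qquad E_3=\mathcal G_0\setminus\mathcal G_1 .$$
The length of an edge $e$ is denoted by $|e|$.

### C. Inference model and error exponent

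When $\mathcal G_m(\mathbf V_n)$ is a forest, the measurements $Y_1,\dots,Y_n$ under hypothesis $\mathcal H_m$ have conditional density
$$f_m(\mathbf y\mid\mathbf V_n)=\prod_{i}g_m(y_i)\prod_{e=\{i,j\}\in\mathcal G_m}\frac{h_m(y_i,y_j\mid |e|)}{g_m(y_i)g_m(y_j)}. \tag{1}$$
Here $h_m(\cdot,\cdot\mid r)$ is a symmetric density with marginals $g_m$. Integrating out leaves shows that $g_m$ and $h_m$ are the node and edge marginals of (1).

Let $\mathbb P_m$ be the joint law of locations and measurements under $\mathcal H_m$, with $\mathbb P_0\ll\mathbb P_1$. The log-likelihood ratio (LLR) is $L_n=\log(f_0/f_1)$. Let $P_M(n)$ be the least miss probability at a false-alarm level $\alpha\in(0,1)$. The *error exponent* is the limit of $-\frac1n\log P_M(n)$.

## III. Error Exponent as a Single-Node Functional

### A. Edge functionals and assumptions

By (1),
$$L_n=\sum_i\log\frac{g_0(Y_i)}{g_1(Y_i)}+\sum_{e\in\mathcal G}\ell_e, \tag{2}$$
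where, for $e=\{i,j\}$,
$$\ell_e:=\sum_{m:\,e\in\mathcal G_m}(-1)^m\log\frac{h_m(Y_i,Y_j\mid|e|)}{g_m(Y_i)g_m(Y_j)} .$$
Under $\mathcal H_0$, each node term has mean $D_V:=\int g_0\log(g_0/g_1)$. Define the *weight* of an edge by $w(e;\mathbf V_n):=\mathbb E_0[\ell_e\mid\mathbf V_n]$, and write $\xi_s$ for the weight on class $E_s$. For an edge of length $r$,
$$\xi_1=-\mathbb E_0\Big[\log\frac{h_1(Y_i,Y_j\mid r)}{g_1(Y_i)g_1(Y_j)}\,\Big|\,\mathbf V_n\Big],$$
$$\xi_2=D\big(h_0(\cdot\mid r)\,\|\,h_1(\cdot\mid r)\big)-2D_V,\qquad \xi_3=D\big(h_0(\cdot\mid r)\,\|\,g_0\otimes g_0\big),$$
where $D(\cdot\|\cdot)$ is the KL divergence.

The functionals $\xi_2$ and $\xi_3$ depend only on $r$. In [1], $\xi_1$ is also written as a function of $r$ in Theorem 1, but it depends on a path of $\mathcal G_0$ in the Gaussian application. One definition covers both uses. We call $\xi_1$ *local* if, almost surely, for each edge $e\in E_1(\Pi)$ at the origin, $\xi_1(e;\omega_k)$ has a common limit along all sequences $\omega_k\to\Pi$ on which it is defined. This limit is denoted by $\xi_1(e;\Pi)$. Every function of the edge length is local, since the sequence is then eventually constant.

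We make the following assumptions.

**(A1)** The graphs $\mathcal G_0,\mathcal G_1$ are stabilizing, and each is almost surely a forest on $\mathbf V_n$.

**(A2)** For some $p>1$, for instance $p=2$,
$$C:=\sup_n\,\mathbb E\sum_{e\in\mathcal G(\mathbf V_n),\;e\ni V_1}|w(e;\mathbf V_n)|^p<\infty .$$

**(A3)** Under $\mathcal H_0$, the sequence $L_n/n$ is uniformly integrable and converges in probability to a constant $\mathcal D$.

Assumption (A2) is the moment condition [1, (16)], with the origin at a typical node. Assumption (A3) is the standing hypothesis under which [1, Thm. 1] is derived; see (8) and Proposition 1 there. The task is to evaluate $\mathcal D$.

### B. Reduction to one node

*Lemma 1 (Single-Node Form):* Under (A1)–(A3), the error exponent equals $\mathcal D$ at every level $\alpha\in(0,1)$, and
$$\mathcal D=D_V+\frac12\lim_{n\to\infty}\mathbb E\sum_{e\ni V_1}w(e;\mathbf V_n). \tag{3}$$

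*Proof:* Fix $\varepsilon>0$ and let $T_n=\{|L_n-n\mathcal D|\le n\varepsilon\}$, so that $\mathbb P_0(T_n)\to1$. The test that accepts $\mathcal H_0$ on $T_n$ has level $\alpha$ for large $n$, and its miss probability is at most $e^{-n(\mathcal D-\varepsilon)}$. Conversely, a level-$\alpha$ test that accepts $\mathcal H_0$ with conditional probability $\phi$ has miss probability
$$\mathbb E_1\phi\ \ge\ \mathbb E_0[\phi\, e^{-L_n};T_n]\ \ge\ e^{-n(\mathcal D+\varepsilon)}\,(1-\alpha-o(1)).$$
Hence the exponent is $\mathcal D$.

Uniform integrability gives $\mathbb E_0L_n/n\to\mathcal D$, and data processing gives $0\le D_V\le\mathbb E_0L_n<\infty$. Take expectations in (2), first given $\mathbf V_n$. The nodes are exchangeable and each edge has two endpoints, which yields (3). $\square$

## IV. Detection Error Exponent

### A. The neighborhood of a typical node

*Lemma 2 (Poisson Limit):* There are integers $n_1<n_2<\cdots$ and configurations $W_k$, distributed as $\mathbf V_{n_k}-V_1$ and defined on the same space as $\Pi$, such that $W_k\to\Pi$ almost surely. For stabilizing graphs, almost surely every point of $\Pi$ is stable.

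*Proof:* Almost surely, $X_1$ is a Lebesgue point of $\tau$ at which $\tau>0$. Condition on such a value $X_1=x$. The other $n-1$ points of $\mathbf V_n-V_1$ are i.i.d. with density $q_n(u)=\frac\lambda n\tau(x+u\sqrt{\lambda/n})$. For every disc $B$ about the origin, the Lebesgue property says that
$$\int_B|nq_n(u)-\lambda\tau(x)|\,du\to0 .$$
So the binomial number of these points in $B$ converges in total variation to a Poisson number with mean $\lambda\tau(x)|B|$. Given their number, the points are i.i.d., with a density converging in $L^1$ to the uniform density on $B$. Integrating over $x$ by bounded convergence, we get
$$d_{TV}\big((\mathbf V_n-V_1)\cap B,\ \Pi\cap B\big)\to0. \tag{4}$$

Choose increasing $n_k$ so that this distance is at most $2^{-k}$ for the disc $B_k$ of radius $k$. Given $\Pi$, draw $W_k\cap B_k$ by a maximal coupling with $\Pi\cap B_k$, and draw the rest of $W_k$ from its conditional law. By Borel–Cantelli, $W_k$ and $\Pi$ coincide on $B_k$ for all large $k$.

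For stability we use the Mecke formula [9]: for measurable $F\ge0$,
$$\mathbb E\sum_{v\in\mathcal P_a\cap B}F(\mathcal P_a-v)=a|B|\;\mathbb E F(\mathcal P_a\cup\{\mathbf 0\}).$$
First let $F$ indicate that the origin is unstable. The right side vanishes for every $B$, so $\mathcal P_a$ almost surely has no unstable point. Next let $F$ indicate that some point is unstable. Now the left side vanishes, and hence so does the right. Finally, integrate over $a=\lambda\tau(X)$. $\square$

To exchange limit and expectation in (3), we must rule out that a few nodes of large degree carry many of the edges. Acyclicity does this.

*Lemma 3 (Edge Count):* In a finite graph that is a union of two forests, let $d(v)$ be the degree of $v$, and let $\Delta(v)$ be the largest degree among $v$ and its neighbors. For every $M\ge0$,
$$\sum_v d(v)\,\mathbf 1\{d(v)>M\}\ \le\ 4\,\#\{v:\Delta(v)>M\}.$$

*Proof:* Let $U=\{v:\Delta(v)>M\}$. Every edge counted on the left has both endpoints in $U$ and is counted at most twice. Each forest has at most $|U|$ edges inside $U$. $\square$

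### B. General hypothesis testing

*Theorem 1 (Exponent for Stabilizing Forests):* Assume (A1)–(A3). Let $\xi_1$ be a function of the edge length, as in [1, Thm. 1], or more generally let it be local. At every false-alarm level in $(0,1)$, the error exponent is
$$\mathcal D=D_V+\frac12\sum_{s=1}^3\int_{Q_1}\mathbb E\Bigg[\sum_{\substack{e\in E_s(\mathcal P_{\lambda\tau(x)}\cup\{\mathbf 0\})\\ e\ni\mathbf 0}}\xi_s(e)\Bigg]\tau(x)\,dx. \tag{5}$$

*Proof:* Take $W_k\to\Pi$ from Lemma 2. Let $d_k$ and $\Delta_k$ be the values of $d(\mathbf 0)$ and $\Delta(\mathbf 0)$ in $\mathcal G(W_k)$, and put
$$S_k=\sum_{e\ni\mathbf 0}w(e;W_k),\qquad S=\sum_{e\ni\mathbf 0}w(e;\Pi).$$

The origin and its finitely many neighbors are stable in $\Pi$. For all large $k$, these points therefore have the same edges, in the same classes, in $W_k$ as in $\Pi$. Thus $\Delta_k$ is eventually constant, and
$$\eta(M):=\mathbb P\big(\sup_k\Delta_k>M\big)\to0\quad\text{as }M\to\infty .$$
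Moreover, the weight of each edge at the origin converges. The limits are finite by (A2) and Fatou's lemma, so $S_k\to S$ almost surely.

Take expectations in Lemma 3 and use exchangeability to get $\mathbb E[d_k;\,d_k>M]\le4\eta(M)$. For any event $A$, Hölder's inequality and (A2) now give
$$\mathbb E\Big[\sum_{e\ni\mathbf 0}|w(e;W_k)|;\,A\Big]\le C^{1/p}\,\big(\mathbb E[d_k;A]\big)^{1-1/p}\le C^{1/p}\big(M\,\mathbb P(A)+4\eta(M)\big)^{1-1/p}. \tag{6}$$
The right side does not depend on $k$. It is made small by taking first $M$ large and then $\mathbb P(A)$ small. Hence $(S_k)$ is uniformly integrable, and $\mathbb ES_k\to\mathbb ES$.

The limit in (3) may be computed along $n_k$, so $\mathcal D=D_V+\frac12\mathbb ES$. By (6) and Fatou's lemma, $\mathbb E\sum_{e\ni\mathbf 0}|w(e;\Pi)|<\infty$. We may thus split $S$ by edge class and condition on $X$, which gives (5). $\square$

This completes the proof of the main result. The rest of the paper concerns its scope.

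*Remark 1:* By (A3), $L_n/n\to\mathcal D$ in $L^1$. Conditioning on $\mathbf V_n$ gives $\frac1n\sum_ew(e;\mathbf V_n)\to\mathcal D-D_V$ in $L^1$. So the convergence of the total edge weight, for which [1] invokes the LLN, follows as well.

*Remark 2:* Locality is automatic if $\mathcal G_0(\Pi)$ almost surely has at most one infinite component. Indeed, by (1), the null law of two measurements is determined by the edge lengths along the $\mathcal G_0$-path between their nodes, and it is $g_0\otimes g_0$ if there is no path. Any two points of $\Pi$ are either joined by a finite path or separated by a finite component containing one of them. By stability, this path or component is also one of $\mathcal G_0(\omega_k)$ for large $k$. Hence $\xi_1(e;\omega_k)$ is eventually constant.

*Remark 3:* Locality serves only to identify the limiting weight. Without it, consider the measure that sums over the $E_1(\Pi)$-edges at the origin and then takes expectations. It is finite, since $\mathbb Ed_k\le4$. Let $A_k$ be the event that the edges at the origin, or their classes, differ between $W_k$ and $\Pi$. The functions $\xi_1(e;W_k)\mathbf 1_{A_k^c}$ are bounded in $L^p$ of this measure, so a subsequence converges weakly. By (6), the contribution of $A_k$ tends to zero. Thus (5) holds under (A1)–(A3) alone, with this weak limit in place of $\xi_1$.

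### C. Reading of the assumptions

In the following examples, $\tau\equiv1$.

*Example 1 (Moment Condition):* The wording of [1, (16)] allows $p=1$, and it could be read as referring to a node at the center of the square. Neither version suffices.

Let $\mathcal G_0$ be empty, and let $\mathcal G_1$ consist of one edge joining a farthest pair of points. A point inside the convex hull of other points is never an endpoint. So the graphs are stabilizing and have no edges on $\Pi$. Let $g_0=g_1$ be uniform on $[0,1]$. Divide this interval into $\lceil r\rceil$ equal cells, and set
$$h_1(y,y'\mid r)=e^{-r^2}+(1-e^{-r^2})\lceil r\rceil\,\mathbf 1\{y,y'\text{ lie in the same cell}\}.$$
If $R$ is the diameter of $\mathbf V_n$, then $|L_n|\le R^2\le2n/\lambda$, and $L_n=R^2$ with conditional null probability $1-1/\lceil R\rceil$. Since $R^2/n\to2/\lambda$ in probability, (A3) holds with $\mathcal D=2/\lambda$. The right side of (5) is $0$.

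Yet node 1 is an endpoint with probability $2/n$, so the bound in (A2) holds for $p=1$. A node added at the center is an endpoint only if some quadrant is empty. This has probability at most $4(3/4)^n$, so all moments at that node are bounded.

*Example 2 (The Functional $\xi_1$):* The second line of [1, (15)] evaluates $\xi_1$ against $g_0\otimes g_0$. This is correct for the independent null hypothesis for which it is introduced, but not in general.

On each three-point component of the unit disc graph, put the two shorter sides in $\mathcal G_0$ and the longest side in $\mathcal G_1$. Use standard Gaussian marginals and a constant edge correlation $\rho\in(0,1)$ under both hypotheses. Let $N_n$ count these components. By (4), $\mathbb EN_n/n\to\beta>0$. Moving one node changes $N_n$ by a bounded amount, so $\operatorname{Var}N_n=O(n)$ by the Efron–Stein inequality. Given the locations, $L_n$ is a sum of $N_n$ i.i.d. square-integrable terms, and (A3) follows.

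The ends of each $E_1$-edge have null correlation $\rho^2$. By (7) below, treating them as independent overstates the exponent by $\beta\rho^3/(1-\rho^2)$.

*Example 3 (Convergence of the LLR):* In the model (1), where densities may vanish, (A3) cannot simply be dropped. Let $\mathcal G_0$ be the minimal spanning tree, which is stabilizing [4], and let $\mathcal G_1$ be empty. Let $g_0$ be uniform on $[0,1]$, and let $h_0$ be uniform on the pairs lying in the same half of $[0,1]$. Let $g_1$ equal $3/2$ on the left half and $1/2$ on the right half.

The weights are bounded. Under $\mathcal H_0$, all measurements lie in the same half, and each half has probability $1/2$. So $P_M(n)\le4^{-n}$ for $\alpha>1/2$, while $P_M(n)\ge(1-2\alpha)(3/4)^n$ for $\alpha<1/2$. No exponent is common to all levels.

For an independent null hypothesis, the separate result [1, Lemma 1] derives convergence of the LLR rather than assuming it. We neither use nor reprove that result.

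## V. Gaussian Fields on Acyclic Graphs

Let $g_m=\mathcal N(\mu_m,\sigma_m^2)$, and let $h_m(\cdot\mid r)$ be Gaussian with correlation $\rho_m(r)$, where $|\rho_m(r)|\le\theta<1$. Put $K=\sigma_1^2/\sigma_0^2$ and $\delta=(\mu_1-\mu_0)/\sigma_1$. With $\rho_1=\rho_1(r)$, define
$$\varphi(r,c)=\frac12\log(1-\rho_1^2)+\frac{\rho_1(\rho_1-c)}{K(1-\rho_1^2)}-\frac{\delta^2\rho_1}{1+\rho_1}. \tag{7}$$
Let $c_e$ be the product of the values of $\rho_0$ along the $\mathcal G_0$-path between the ends of $e$, with $c_e=0$ if there is no path.

*Corollary 1 (Gaussian Exponent):* In this model, assume (A1), and assume that $L_n/n$ converges in probability to a constant under $\mathcal H_0$. Then (5) holds with
$$D_V=\tfrac12\big(\log K+K^{-1}-1+\delta^2\big),\qquad \xi_1(e)=\varphi(|e|,c_e),$$
$$\xi_2(r)=\varphi(r,\rho_0(r))+\xi_3(r),\qquad \xi_3(r)=-\tfrac12\log\big(1-\rho_0^2(r)\big).$$

*Proof:* With $Z_i=(Y_i-\mu_1)/\sigma_1$,
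$$-\log\frac{h_1(Y_i,Y_j\mid r)}{g_1(Y_i)g_1(Y_j)}=\frac12\log(1-\rho_1^2)+\frac{\rho_1^2(Z_i^2+Z_j^2)-2\rho_1Z_iZ_j}{2(1-\rho_1^2)} .$$
Given the locations, $\mathbb E_0Z_i^2=K^{-1}+\delta^2$ and $\mathbb E_0Z_iZ_j=c_e/K+\delta^2$, so this expression has mean $\varphi(r,c_e)$. The formulas for $D_V$ and $\xi_3$ are the Gaussian divergence and mutual information.

The weights are bounded and the mean degree is at most $4$, so (A2) holds. Given the locations, (2) has at most $3n$ terms, with uniformly bounded $L^2$ norms. Hence $L_n/n$ is bounded in $L^2$, and (A3) holds.

For locality, let $\omega_k\to\Pi$. If the ends of $e$ are joined in $\mathcal G_0(\Pi)$, then $c_e$ is eventually constant. Otherwise, fix $t$. By stability, the $t$-hop $\mathcal G_0$-neighborhood of one end is eventually the same in $\omega_k$ as in $\Pi$, and so excludes the other end. Thus $|c_e|\le\theta^t$ eventually, and $c_e\to0$. Theorem 1 applies. $\square$

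The last term of (7) appears in [1, (31)] but is missing from [1, (30)]. It vanishes when the two means agree.

## VI. Conclusion

When the normalized LLR is uniformly integrable and converges to a constant, as assumed in [1], the error exponent is the limit of a mean at one node. For stabilizing forests with local edge weights, a Poisson approximation on discs identifies the limiting variable. A moment of any order above one, together with an edge count, then gives convergence of its mean. Finding general conditions on a dependent null hypothesis under which the LLR converges is a separate problem.
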